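# A Linear-Time (5/3 + ε)-Approximate Modification Strategy for the Metric PROBABILISTIC STEINER TREE Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-stage Steiner Tree problem on an $n$-vertex metric graph whose non-terminal vertices survive independently, with known probabilities. Paschos, Telelis and Zissimopoulos repair a $\rho$-approximate first-stage tree in $O(n\alpha(n))$ time with ratio $2\rho$, which is 2 even when that tree is optimum. For every fixed $\varepsilon>0$ we obtain ratio $5/3+\varepsilon$ in linear second-stage time, after a polynomial-time first stage that stores a tree and auxiliary tables. Our strategy is deterministic. It achieves this ratio on every surviving subgraph and takes $O(n)$ time in expectation over the failures. A variant takes $O(n)$ time in the worst case and achieves the ratio for the expected weight. The hidden constants grow very quickly with $1/\varepsilon$. The main tool is a linear-time additive approximation scheme for connecting a rooted set of nodes by edges and triples of bounded integer weight.

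**Keywords:** *Steiner Tree, Probabilistic Optimization, Approximation, Linear Time, Matroid Parity*

## 1 Introduction

Let $G(V,E)$ be a complete graph on $n$ vertices whose positive edge weights $w$ satisfy the triangle inequality, and let $T\subseteq V$ be a set of terminals. The Steiner Tree problem asks for a lightest tree containing $T$. In the PROBABILISTIC STEINER TREE problem of Paschos, Telelis and Zissimopoulos [13], the graph $G$ is only a first-stage input. In the second stage each non-terminal $v$ is present with a known probability $p_v$, independently of the others, and a tree is needed in the surviving subgraph $G'$. The first stage prepares an *anticipatory* solution. A *modification strategy* then produces the second-stage tree, and it should be much faster than solving the problem again.

The main theorem of [13] (Theorem 2 and Corollary 2 there) concerns a strategy `DFS` that runs in $O(n\alpha(n))$ time and at most doubles the weight of the anticipatory tree. A $\rho$-approximate anticipatory tree thus yields ratio $2\rho$. With the recent algorithm of Li, Zeng, Zhang and Zhang [9] this is $2.576$, and with an optimum tree it is 2. As observed in [13], ratio 2 is also obtained by keeping a minimum spanning tree of the terminals. To our knowledge, no smaller ratio was known for a strategy whose running time is nearly linear in $n$.

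In this paper we design a deterministic strategy, `STARS`, supported by a polynomial-time first stage. On metric graphs, and for every fixed $\varepsilon>0$, it comes in two versions:

- **Guarantee for every outcome.** The tree is within $5/3+\varepsilon$ of the optimum of $G'$ for every $G'$, and the expected running time is $O(n)$.
- **Worst-case running time.** The running time is always $O(n)$, and the expected weight is within $5/3+\varepsilon$ of the expected optimum.

The second version improves both the ratio and the asymptotic running time of [13], in the measure used there. Unlike `DFS`, our strategy consults first-stage tables of size $O(n|T|)$, which depend on the probabilities. Its constants are far too large for practical use.

After the preliminaries (Section 2), we describe the strategy and bound its running time (Section 3), and then prove its ratio (Section 4). Both rest on a linear-time algorithm for connecting nodes by edges and triples (Section 5). Finally we show that our analysis is tight, and that no choice of anticipatory tree brings `DFS` below 2 (Section 6).

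**Related Work** Zelikovsky [17] proved that trees assembled from terminal edges and three-leaf stars come within $5/3$ of the optimum. Prömel and Steger [14] derived a randomized polynomial-time $(5/3+\varepsilon)$-approximation from this. Smaller ratios are known in polynomial time, down to $1.288$ [9], but recomputation cannot meet our time bound. Chen, Khanna and Tan [3] showed that, without preprocessing, finding a tree of constant ratio below 2 requires reading $\Omega(n|T|)$ weights, and ratio below $5/3$ requires $\Omega(n^2)$. Even estimating the optimum within a constant factor below 2 requires $n^{3/2-o(1)}$ queries [11].

Our decomposition into scales is the shifted clustering of [9], with an analysis adapted to stars. Our sparsification opens vertices that serve many terminals and shortens the lists of the terminals. Both devices are used for cost estimation by Mahabadi, Roghani, Tarnawski and Vakilian [11].

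Choosing edges and triples optimally is a case of weighted linear matroid parity, which is solvable in polynomial time [7]. Exchanges of bounded size give approximation schemes for unweighted parity [8, 4], and a scheme for the weighted problem appears in [18]. For unweighted graphic parity with $N$ nodes and $m$ pairs, Terao [15] gives an $\tilde O((m+N^2)/\varepsilon)$-time scheme. None of these running times is linear on the sparse instances that arise here. We use Lovász's skew-symmetric formulation [10], with weights placed in exponents as in [2]. The idea of extracting small improvements from low-order terms of a matrix expansion is due to Bläser, Jindal and Pandey [1]. Our search for disjoint improvements in a layered graph follows the matching algorithms of [6, 12].

## 2 Definitions and Preliminaries

We assume $|T|\ge2$. Let $V'\supseteq T$ be the set of present vertices, $G'$ the subgraph it induces, and $opt(G')$ the weight of an optimum Steiner tree in $G'$. Write $E^*(G)=\mathbb E[opt(G')]$. A strategy that outputs $S'$ has approximation ratio $\mathbb E[w(S')]/E^*(G)$. It receives $V'$ as a bit vector and has random access to the first-stage data. Operations on weights and on words of $O(\log n)$ bits take unit time.

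A *link* is a weighted set of two nodes (an *edge*) or three nodes (a *triple*). Components of a family of links are defined as in a hypergraph, and the family is *connected* if all nodes lie in one component. It is a *hypertree* if replacing each triple by two of its three edges gives a spanning tree. Hyperforests are defined in the same way.

In a rooted hypertree, the node of a link closest to the root is its *head*, and the other nodes are its *tails*. Every node except the root is a tail exactly once.

Any family can be *pruned* in linear time to a hyperforest with the same components. Search each component from a root. When a link is first reached, from a node $a$, keep only $a$ and the unvisited nodes of the link, and drop the link if it has no unvisited node.

A *star* is a triple realized by three edges, its *legs*, from a non-terminal center. Its weight is the sum of its legs. We use two known facts.

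**Lemma 1** *Let $G'$ be a metric graph containing $T$.*

*(a) A minimum spanning tree $S$ of $T$ has $w(S)\le 2\,opt(G')$ (see [16]).*

*(b) There is a connected family of links on $T$, consisting of edges of $G'$ and stars with centers in $G'$, of total weight at most $\frac53 opt(G')$ [17].*

## 3 A Modification Strategy Based on Stars

The strategy splits the instance into pieces whose weights lie in a bounded range. In each piece it lists a linear number of surviving stars and selects among them by the following result, which is proved in Section 5.

**Theorem 1** *Fix an integer $W\ge1$ and a number $\beta>0$. Suppose that $m$ links, with integer weights in $[1,W]$, are given on $N\ge1$ nodes and a root $r$, and that they include a root edge $\{a,r\}$ for each of the $N$ nodes $a$. Let $OPT$ be the least weight of a connected subfamily. A connected subfamily of weight at most $OPT+\beta N$ can be found deterministically in $O(m)$ time.*

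Fix $0<\varepsilon\le1$ and put
$$s=\lceil48/\varepsilon\rceil,\qquad \Lambda=2^s,\qquad \eta=1/\lceil64/\varepsilon\rceil,\qquad B=\Lambda/\eta .$$

**First stage** The anticipatory solution is a minimum spanning tree $S$ of $T$. The following tables are built for each *shift* $\sigma\in\{0,\dots,s-1\}$.

The *thresholds* are the numbers $2^{\sigma+si}$, $i\in\mathbb Z$. For a threshold $\theta$, a *$\theta$-cluster* is a component of the graph on $T$ formed by the edges of weight less than $\theta$. A *cell* $K$ consists of a threshold $\theta_K$ and a $\Lambda\theta_K$-cluster that contains at least two $\theta_K$-clusters. These smaller clusters are its *nodes*, and $N_K$ is their number. The distance between two sets of vertices is the least weight of an edge between them.

Let $M_K$ be a minimum spanning tree on the nodes of $K$. Its edges weigh less than $\Lambda\theta_K$. By Kruskal's algorithm, the edges of $S$ are partitioned among the cells, with $K$ receiving $N_K-1$ edges of weight at least $\theta_K$. Hence
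$$\sum_K N_K\le2|T|,\qquad \sum_K\theta_KN_K\le2w(S). \tag{1}$$

Fix a nearest terminal $t(v)$ for each non-terminal $v$. Call $v$ a *center* of $K$ if $t(v)$ lies in $K$ and $\theta_K\le w(v,t(v))<\Lambda\theta_K$. For a given shift, a vertex is a center of at most one cell.

Consider a cell with threshold $\theta$, with $N$ nodes and with $k$ centers. Let $d$ denote distance measured in units of $\eta\theta$ and rounded up. Then $M_K$ is a minimum spanning tree for $d$, its edges have $d\le B$, and $d(a,b)\le d(v,a)+d(v,b)$ for nodes $a,b$ and a center $v$. Put
$$q=\lceil B^3(k+N)/N\rceil .$$
Each node $a$ orders the centers by non-decreasing distance. Let $\mu(v,a)$ be the sum of $p_u$ over the centers $u$ preceding $v$ in this order. For each center $v$ we store the nodes sorted by $\mu(v,a)$, and also its $B$ nearest nodes (all nodes if $N<B$). We store $M_K$ as well, and with each distance an edge attaining it. This takes polynomial time and $O(n|T|)$ space.

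**Second stage** For each shift and each cell, `STARS` performs four steps.

1. For $i=1,2,\dots$, every present center $v$ *reports* to the nodes $a$ with $\mu(v,a)<2^iq$. A node is *starved* if it receives fewer than $q$ reports although $2^iq\le\sum_v p_v$, the sum being over the centers of the cell. Stop at the first $i$ with at most $N/B$ starved nodes, and retain the reports for this $i$.

2. Set $h(a)=B$ for every node. At any moment, $a$ is a *client* of $v$ if $v$ reported to $a$ and $d(v,a)<h(a)$. Scan the present centers once. If $v$ has at least $B^2$ clients when scanned, declare it a *hub* and set $h(a)=d(v,a)$ for all of them.

3. Add a root $r$. Form an instance $I$ from the root edges $\{a,r\}$ of weight $h(a)$, the edges of $M_K$, and the following stars. For each present center $v$, take every star with legs $d\le B$ whose three nodes are chosen among the clients of $v$ and its $B$ nearest nodes. Apply Theorem 1 with $W=3B$ and $\beta=1$.

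4. Realize the selected stars and non-root edges in $G'$. Replace a selected root edge with $h(a)<B$ by the edge from $a$ to the hub that last changed $h(a)$. Omit the other root edges. Connect the resulting components by a minimal set of edges of $M_K$.

For each shift, `STARS` extracts a tree containing $T$ from the union of the edges chosen in the cells. It returns the lightest of these $s$ trees.

**Proposition 1** `STARS` *returns a Steiner tree of $G'$. Its expected running time is $O(n)$ for fixed $\varepsilon$.*

**Proof.** Only present vertices are used, and Step 4 connects the nodes of every cell. By induction on the threshold, every cluster is connected, and therefore so is $T$.

Consider one cell. Step 1 terminates, since no node is starved for large $i$. In iteration $i$, the expected number of reports to a given node is at most $2^iq+1$. The expected work in this iteration, if it is carried out unconditionally, is therefore $O(2^i(k+N))$.

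If $2^iq\le\sum_vp_v$, the number of reports to a node is a sum of independent indicators with mean at least $2^iq\ge2q$. By Chernoff's bound the node is starved with probability at most $e^{-2^i/8}$. By Markov's inequality, more than $N/B$ nodes are starved with probability at most $Be^{-2^i/8}$.

This event is decreasing in $V'$, whereas the number of reports in iteration $i+1$ is increasing. By Harris's inequality [5], the expectation of their product is at most the product of their expectations. Thus Step 1 takes expected time
$$O(k+N)\Big(1+\sum_{i\ge1}2^{i+1}Be^{-2^i/8}\Big)=O(k+N).$$

Step 2 takes no longer than Step 1. The values $h(a)$ only decrease, so after Step 2 every center has fewer than $B^2$ clients. Hence $I$ has $O(k+N)$ links, and Steps 3 and 4 take $O(k+N)$ time. Summing over cells and shifts, and using (1), gives the bound. □

## 4 Approximation on Metric Graphs

Our main result is the following.

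**Theorem 2** *Fix $0<\varepsilon\le1$ and let $G$ be a metric graph. After a polynomial-time first stage,* `STARS` *returns, for every $V'\supseteq T$, a Steiner tree $S'$ of $G'$ with*
$$w(S')\le\left(\tfrac53+\varepsilon\right)opt(G').$$
*If the non-terminals are present independently with the probabilities given to the first stage, its expected running time is $O(n)$.*

Fix $V'$. For a cell $K$, let $opt_K$ be the least unrounded weight of a connected family on its nodes that consists of edges and stars. The stars must use present centers of $K$ and have legs shorter than $\Lambda\theta_K$. We first compare these values with $opt(G')$, and then with the output of the strategy.

**Lemma 2** *For some shift, $\sum_K opt_K\le(1+14/s)\frac53opt(G')$.*

**Proof.** Take the family of Lemma 1(b) and fix a shift. For each link $\lambda$ of the family, let $\theta(\lambda)$ be the largest threshold not exceeding $w(\lambda)$. The terminals of $\lambda$ are pairwise within distance $w(\lambda)$, so they lie in one $\Lambda\theta(\lambda)$-cluster. Assign $\lambda$ to the corresponding cell, if there is one.

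Suppose that $\lambda$ is a star with center $v$, assigned to $K$. Since $w(v,t(v))$ is at most each leg, $t(v)$ is within distance $w(\lambda)$ of the terminals of $\lambda$, and hence lies in $K$. So either $v$ is a center of $K$, or $w(v,t(v))<\theta(\lambda)$. In the latter case replace the star by edges from $t(v)$ to its terminals, at extra cost at most $3\theta(\lambda)$. A star meeting only two nodes is replaced by an edge, and a link inside one node is dropped. Neither change increases the weight.

Now fix a threshold $\theta$, and let $y$ be the number of original links of weight at least $\Lambda\theta$. Links lighter than $\theta$ lie inside $\theta$-clusters, and any link reduces the number of components by at most two. The original family is connected, so the links with $\theta(\lambda)=\theta$ leave at most $2y+1$ components on the $\theta$-clusters. All cells of threshold $\theta$ can therefore be connected with at most $2y$ further edges of their trees $M_K$, each lighter than $\Lambda\theta$.

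This charges a link $\lambda$ at most $2\theta'$ for each threshold $\theta'\le w(\lambda)$, and at most $4\theta(\lambda)$ in total. Consequently
$$\sum_Kopt_K\le\sum_\lambda\big(w(\lambda)+7\theta(\lambda)\big).$$
As the shift varies, the values $\theta(\lambda)$ are distinct powers of two not exceeding $w(\lambda)$. Their average is at most $2w(\lambda)/s$, and the lemma follows. □

**Lemma 3** *The edges chosen by* `STARS` *in a cell $K$ weigh at most $opt_K+8\eta\theta_KN_K$.*

**Proof.** Write $N=N_K$ and $\theta=\theta_K$. Each hub decreases $\sum_ah(a)$ by at least $B^2$, so there are at most $N/B$ hubs. From now on, $h$ and the clients are those at the end of Step 2.

Call a node $a$ *bad* if some present center $v$ with $d(v,a)<h(a)$ did not report to it. A bad node that is not starved received at least $q$ reports, all from centers preceding $v$. It is thus a client of at least $q$ centers. There are at most $B^2k/q\le N/B$ such nodes, and so at most $2N/B$ bad nodes altogether.

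Take a family attaining $opt_K$. By pruning and the triangle inequality we may assume that it is a hypertree. It has at most $2N$ edges and legs, so its rounded weight is at most $opt_K/(\eta\theta)+2N$. Join one of its nodes to $r$, at cost at most $B$, and root it at $r$. We turn it into a solution of $I$ in three steps.

First, suppose that a star has center $v$, head $a$ and tails $b,c$, where $b$ is not a client of $v$. Replace it by $\{b,r\}$ and $\{c,a\}$. If $b$ is not bad, then $h(b)\le d(v,b)$ and the weight does not increase. Otherwise it increases by at most $B$. Each node is a tail once, so these replacements cost at most $2N$ in total. Both tails of every remaining star are clients of its center.

Second, call a star *unsettled* if its head is not among the $B$ nodes nearest to its center. Repeatedly take an unsettled star with no unsettled star below it, and let $X$ consist of its tails and their descendants.

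- If one of the $B$ nearest nodes lies outside $X$, make it the head. The family remains a hypertree and becomes no heavier.
- Otherwise $|X|\ge B$. Replace the star by the root edges of its tails, at cost at most $2B$.

In the second case the nodes of $X$ now reach $r$ through links that this process never changes again. The sets $X$ arising in that case are therefore disjoint, and the process costs at most $2N$.

Third, delete any non-root edge $\{a,b\}$ outside $M_K$. The path from $a$ to $b$ in $M_K$ contains an edge, no heavier, that restores connectivity. Repeating this gives a solution of $I$.

It follows that Step 3 returns weight at most $opt_K/(\eta\theta)+B+7N$. Suppose that Step 4 omits $y$ root edges, saving $By$. Every node is then connected to a hub or to the end of an omitted edge. At most $N/B+y-1$ edges of $M_K$ are added, each of rounded weight at most $B$. The final rounded weight is thus at most $opt_K/(\eta\theta)+8N$. □

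These two lemmas give the theorem.

**Proof of Theorem 2.** For the shift of Lemma 2, we obtain from Lemma 3, (1) and Lemma 1(a) a tree of weight at most
$$\Big(\frac53+\frac{70}{3s}+32\eta\Big)opt(G')\le\Big(\frac53+\varepsilon\Big)opt(G').$$
Feasibility and the running time are given by Proposition 1. □

**Corollary 1** *For every fixed $\varepsilon>0$,* PROBABILISTIC STEINER TREE *on metric graphs admits a polynomial-time first stage and a deterministic modification strategy, with worst-case running time $O(n)$, such that $\mathbb E[w(S')]\le(\frac53+\varepsilon)E^*(G)$.*

**Proof.** Assume $\varepsilon\le1$. Run `STARS` with parameter $\varepsilon/2$, and let $cn$ bound its expected running time. If it has not finished after $4cn/\varepsilon$ steps, return $S$, which is always feasible. This happens with probability at most $\varepsilon/4$. By Lemma 1(a) we have $w(S)\le2E^*(G)$, so the expected weight increases by at most $\frac\varepsilon2E^*(G)$. □

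## 5 Connecting by Edges and Triples in Linear Time

This section proves Theorem 1. After multiplying all weights by $\lceil4/\beta\rceil$ and renaming $W$, it suffices to achieve error $4N$. For every triple we add its three two-element subsets as edges of the same weight. This does not change $OPT$, and in the output such an edge is replaced by its triple. Pruning now stays within the instance, and $OPT$ is attained by a hypertree.

The *parts* of a hypertree $A$ are the components obtained by deleting $r$ from all its links. Every link of $A$ belongs to one part, and the links of a part connect that part to $r$. Put
$$j=2W+1,\qquad J=3j+4 .$$
Most of the work lies in improving a hypertree whose parts are small.

**Proposition 2** *For fixed $W$ and $L$ there are a constant $\delta>0$ and a deterministic $O(m+N)$-time algorithm with the following property. The input is an instance as above with at most $N$ non-root nodes, and a hypertree $A$ whose parts have at most $L$ nodes each. The output is an integer $t\ge0$ and a connected family of weight at most $w(A)-t$, obtained from $A$ by removing at most $J^2t$ links and inserting others. If $w(A)\ge OPT+2N$, then $t\ge\delta N$.*

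We cannot enumerate all small exchanges, because degrees are unbounded. Instead we search for sequences of local exchanges, each of which is valid on its own. The members of a sequence may conflict. However, we collect many sequences while never reusing a distant pair of parts in a later round, and we show that they can then be recombined without conflicts.

**Segments and chains** The algorithm maintains a set $F$ of *frozen* parts and a graph $\Gamma$ on the other parts, of maximum degree at most a constant $\Delta$. The *ground* consists of $r$ and the nodes of frozen parts. Two non-ground nodes are *near* if their parts are equal or adjacent in $\Gamma$. They are *far* if their parts are at distance more than $J$ in $\Gamma$.

Consider a link with one node chosen as its head, the others being its tails. It is *admissible* if no tail is in the ground and any two of its non-ground nodes are near or far. Since $J\ge2$, nearness is transitive within an admissible link. The *image* of an admissible link with head $a$ is defined as follows.

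- Suppose that it has one tail, or two near tails. The image is the link itself if $a$ is near the tails, and otherwise the link with $a$ replaced by $r$.
- Suppose that it has two far tails. We call it a *bridge*. Its image has one edge for each tail $b$, namely $\{b,a\}$ if $a$ is near $b$, and $\{b,r\}$ otherwise.

A non-ground head that is far from all the tails is called *remote*.

A *segment* specifies a *region*, at most $J$ links to remove, and at most $J$ links to insert. The region is a nonempty set of at most $J$ parts, connected in $\Gamma$. The removed links are links of $A$ in the region. The inserted links use only $r$ and nodes of the region, and carry weights in $\{0,\dots,W\}$. After these changes to $A$, every node of the region must be connected to $r$. One inserted edge may be designated the *entry* and another the *exit*. The *cost* of the segment is the inserted weight minus the removed weight.

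A *chain* is a sequence of at most $J$ segments of negative total cost, together with admissible links that account for the insertions as follows.

- The first segment has no entry and the last has no exit.
- For any two consecutive segments, the exit of the first and the entry of the second form the image of a bridge. The exit carries the weight of the bridge and the entry has weight zero.
- Every other inserted link is the image of an admissible link of the same weight.

These admissible links, at most $J^2$ in number, are the *links of the chain*. Its *territory* is the union of its regions. The regions of one chain may overlap.

**Lemma 4** *Let $U$ be the node set of some unfrozen parts, and let $A_U$ be the set of links of $A$ in these parts. Let $O'$ be a family of admissible links whose images form a hypertree on $U\cup\{r\}$. If $w(O')\le w(A_U)-N$, then there is a chain with territory inside $U$ whose links are root edges or members of $O'$.*

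**Proof.** Take a rational vector space with a unit vector $e_a$ for each $a\in U$ and a *dummy* unit vector for each edge of $A_U$. Its dimension is $2|A_U|\le2N$. Put $e_r=0$. Represent an edge $\{a,b\}$ by $e_a-e_b$, and a triple $\{a,b,c\}$ by the pair $(e_b-e_a,e_c-e_a)$. Pair the vector of each edge of $A_U$ with its dummy. Every link $\lambda$ of $A_U$ now has a pair $(x_\lambda,y_\lambda)$, and these vectors form a basis.

Represent the links of $O'$ by their images. A bridge gives a pair of vectors, and so does a link whose image is a triple. We call the vectors of the remaining image edges, and all the dummies, *singles*. Dummies have weight zero. These pairs and singles form a second basis.

Write $x\wedge y=xy^{\top}-yx^{\top}$. With an indeterminate $\tau$, define
$$P=\sum_{\lambda\in A_U}\tau^{w(\lambda)}x_\lambda\wedge y_\lambda,\qquad Q_0=\sum_{\text{image triples }\lambda}\tau^{w(\lambda)}x_\lambda\wedge y_\lambda,$$
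$$Q_1=\sum_{\text{bridges }\lambda}\tau^{w(\lambda)}x_\lambda\wedge y_\lambda+\sum_{\text{singles }f}\tau^{2w(f)}ff^{\top},\qquad Q=Q_0+Q_1 .$$
Changing to the two bases shows that $\det P$ and $\det Q$ are nonzero rational multiples of $\tau^{2w(A_U)}$ and $\tau^{2w(O')}$.

We work with power series in $z$ over $\mathbb Q[\tau,\tau^{-1}]$. The coefficient of $z^j$ in $(P+zQ)^{-1}$ is $(-P^{-1}Q)^jP^{-1}$. Its determinant is a nonzero monomial in $\tau$ of exponent at most $-2jN$. As the dimension is at most $2N$, some entry contains a monomial of exponent at most $-j$.

Put $H=(P+zQ_0)^{-1}$ and expand
$$(P+zQ)^{-1}=\sum_{k\ge0}(-z)^kH(Q_1H)^k .$$
A term contributing to that monomial yields vectors $f_0,f_0',\dots,f_k,f_k'$, with $k\le j$, such that:

- $f_0$ and $f_k'$ are unit vectors;
- each $(f_{i-1}',f_i)$ is the pair of a bridge, in some order, or a single taken twice;
- each $f_i^{\top}Hf_i'$ contains a monomial $z^{j_i}\tau^{c_i}$ with $j_i\le j$.

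Summing over the occurrences of bridges and singles in the pairs $(f_{i-1}',f_i)$, we have
$$\sum_{i=0}^k c_i+\sum_{\text{bridges}}w+2\sum_{\text{singles}}w\le-j. \tag{2}$$

To interpret these monomials we use two standard Pfaffian identities. For an invertible skew-symmetric matrix $M$,
$$\operatorname{Pf}(M+\xi\, f\wedge f')=\operatorname{Pf}(M)\,(1-\xi f^{\top}M^{-1}f').$$
Also, with the sum taken over index sets $Y$ whose size is half the dimension,
$$\operatorname{Pf}\Big(\sum_i a_i\,x_i\wedge y_i\Big)=\sum_Y\det(x_i,y_i:i\in Y)\prod_{i\in Y}a_i .$$

Call a basis made of pairs of $A_U$ and pairs of image triples a *closed exchange*. Call a basis made of such pairs together with $f,f'$ an *open exchange* for $f,f'$. The cost of either is the weight of its image triples minus the weight of the omitted links of $A_U$.

Apply the identities to $M=P+zQ_0$ and divide by $\operatorname{Pf}(P)$. They express $f^{\top}Hf'$ as a quotient. The numerator has a term for each open exchange. The denominator is 1 plus a term for each closed exchange with at least one image triple. An exchange with $i$ image triples and cost $c$ contributes a multiple of $z^i\tau^c$. Expanding the quotient shows that $c_i$ is the total cost of one open exchange for $f_i,f_i'$ and some closed exchanges, each with at most $j$ image triples.

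Next we make these exchanges local. The space is a direct sum of subspaces of even dimension, one for each part. Given an exchange, join two parts if one of its image triples, or $f$, or $f'$, meets both. In each resulting component, the vectors of the exchange form a basis of the corresponding subspace. By parity, $f$ and $f'$ lie in the same component.

The exchange thus splits into exchanges that each change a single component, and at most one of them is open. Each component has at most $3j+4=J$ parts. It is connected in $\Gamma$, because the non-root nodes of an image link are pairwise near. Each of the smaller exchanges removes at most $j+1$ links and inserts at most $j+2$. Deleting the dummies therefore turns it into a segment.

If some closed exchange with at most $j$ image triples has negative cost, one of its components is a chain with one segment, and we are done. Otherwise, for each $i$ there is an open exchange for $f_i,f_i'$ that changes a single component and costs at most $c_i$.

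Arrange the corresponding segments in order. Each of $f_0,f_k'$ is a dummy or the vector of a root edge, so paying for both costs at most $2W$. Cut the sequence at every single, paying for that single on both sides. By (2), the resulting sequences have total cost at most $-j+2W<0$. One of them is a chain. □

**Lemma 5** *Given a set of admissible links, one can find in $O(m+N)$ time a maximal family of chains that use only these links and have pairwise disjoint territories.*

**Proof.** A *state* consists of a segment, a position in $\{1,\dots,J\}$, and an integer of absolute value at most $J^2W$. The integer records the total cost up to and including this segment. Each part lies in the regions of at most $C=C(W,L,\Delta)$ states, so there are at most $CN$ states.

Keep a state if its insertions other than the entry and exit are images of given links with the prescribed weights. For each given bridge, draw an arc between every two kept states whose exit and entry it accounts for, provided that their positions are consecutive and their totals are consistent. Each link concerns $O(1)$ states, so this acyclic graph is built in linear time.

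Chains correspond to paths from an initial state to a final one. An initial state has position 1, no entry, and total equal to its own cost. A final state has no exit and negative total.

Search depth-first from the initial states, deleting a state whenever the search retreats from it. On reaching a final state, record the chain and delete all states whose regions meet its territory. Each arc is examined once, and the recorded family is maximal. □

**The algorithm** A *move* specifies a region of at most $2J^2$ parts, connected in $\Gamma$. It removes at most $J^2$ links of $A$ in the region and inserts at most $J^2$ links of the instance, of smaller total weight. The non-ground nodes of each inserted link must lie in the region and be pairwise near. Afterwards, every node of the region must be connected to the ground.

Moves with disjoint regions can be applied together, since frozen parts are not changed. For a move, all that matters about an inserted link is its weight, its set of non-ground nodes, and whether it meets the ground. Keeping a lightest link of each type leaves $O(1)$ candidate moves per part. A maximal family of moves with disjoint regions is therefore found greedily in linear time.

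Start with $F=\emptyset$, with no edges in $\Gamma$, and with $\Delta=1$. Keeping $A$ fixed, run $27W$ *phases*. A phase uses the constants
$$\kappa=\frac1{9WL(\Delta+1)J^2},\qquad D=4J^2(\Delta+1)^J+1,\qquad R=\lceil2DC/\kappa\rceil,$$
$$\Delta'=\big\lceil216\,W\big((\Delta+1)^J+3J^2R\big)/\kappa\big\rceil ,$$
and proceeds as follows.

1. Let $\Sigma$ be the graph joining all pairs of distinct unfrozen parts at distance at most $J$ in $\Gamma$.
2. Perform $R$ *rounds*. An admissible link is *available* if no far pair of its nodes lies in parts adjacent in $\Sigma$. In each round, apply Lemma 5 to the available links. Then, for every far pair of nodes in a link of a chain just found, join their parts in $\Sigma$.
3. Freeze the parts of degree greater than $\Delta'$ in $\Sigma$. Replace $\Gamma$ by the subgraph of $\Sigma$ induced on the unfrozen parts, and replace $\Delta$ by $\Delta'$.
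4. Record a maximal family of moves with disjoint regions.

Finally, apply the largest recorded family to $A$, and let $t$ be its size.

Availability is tested in linear time by radix sorting pairs of parts. The number of rounds is constant, so the total time is $O(m+N)$.

A round finds at most $N$ chains, so $\Sigma$ has at most $((\Delta+1)^J+3J^2R)N$ edges. A phase therefore freezes at most $\kappa N/(108W)$ parts, and throughout the algorithm
$$|F|\le N/(9WL). \tag{3}$$

We also need the following property.

$(*)$ *Within a phase, any two given parts occur as a far pair in the links of at most two chains.*

Indeed, such a pair is used in only one round. One of its two nodes is a tail, whose part lies in the territory of the chain, and the territories found in a round are disjoint.

**Lemma 6** *If $w(A)\ge OPT+2N$, then in some phase every round finds at least $\kappa N$ chains.*

**Proof.** Let $O$ be an optimum hypertree, rooted at $r$. A link of $O$ is *spoiled* in a phase if two of its nodes lie in parts that are adjacent in $\Sigma$ at the end of Step 2 but not in $\Gamma$. From then on these parts remain adjacent in $\Gamma$ until one of them is frozen. Each link is therefore spoiled in at most three phases. Choose a phase with at most $3N/(27W)=N/(9W)$ spoiled links.

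Let $X$ be the union of the territories found in one of its rounds. Suppose that
$$|X|\le N/(9WL(\Delta+1)).$$
Let $U$ be the node set of the unfrozen parts outside $X$. Discard from $O$ the spoiled links, the links with a tail in a frozen part, and the links with a tail in a part that belongs to $X$ or is adjacent to $X$ in $\Gamma$. By (3), their number is at most
$$y=\frac N{9W}+L|F|+L(\Delta+1)|X|\le\frac N{3W}.$$
Add a root edge for each node of $U$ that was a tail of a discarded link, and call the result $O'$.

All links of $O'$ are admissible and available, as are all root edges of nodes of $U$. In the images, each node of $U$ is a tail once. Its head is either $r$ or its head in $O$, and in the latter case that head lies in $U$. Thus the images form a hypertree on $U\cup\{r\}$.

Moreover $w(O')\le OPT+2Wy$, and $w(A_U)\ge w(A)-WL(|F|+|X|)\ge w(A)-Wy$. Hence $w(O')\le w(A_U)-N$. Lemma 4 gives a chain of available links that avoids $X$, contradicting maximality.

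So $|X|>N/(9WL(\Delta+1))$. A territory has at most $J^2$ parts, and the lemma follows. □

**Lemma 7** *If every round of a phase finds at least $\kappa N$ chains, then the moves recorded in this phase cover more than $R\kappa N/(4R+8\Delta')$ parts.*

**Proof.** Unless stated otherwise, $\Gamma$, $\Delta$ and the ground are those of Step 2. Let $X$ be the set of parts covered by the moves, and suppose that $(R+2\Delta')|X|\le R\kappa N/4$. We construct a move that avoids $X$.

The phase found at least $R\kappa N$ chains, counted with repetitions. Discard those whose territories meet $X$ or a newly frozen part. There are at most $R(|X|+\kappa N/4)$ of them. Discard also those with a remote head in $X$. Parts in $X$ have degree at most $\Delta'$ in $\Sigma$, so by $(*)$ there are at most $2\Delta'|X|$ of these. At least $R\kappa N/2\ge DCN$ chains remain.

While some state lies on at least one but fewer than $D$ remaining chains, discard those chains. This removes fewer than $DCN$ chains. We are left with a nonempty collection in which every state that is used lies on at least $D$ chains.

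Start at the initial state of one of these chains. We extend it to a path whose regions are pairwise disjoint and contain no remote head of its bridges. Let $Y$ consist of the parts in the regions chosen so far and the parts of the remote heads chosen so far. Then $|Y|\le2J^2$.

Suppose that the current state has an exit, and fix a non-root node $b$ of that exit. Each chain through the state continues along a bridge. The node $b$ is far from the non-root nodes of the next entry, and also from the head of the bridge if that head is remote.

At most $2J^2(\Delta+1)^J$ parts are within distance $J$ of $Y$. By $(*)$, fewer than $D$ chains through the state have a node of the next entry, or a remote head of this bridge, in one of those parts. Follow any other chain for one arc. The next region is connected and has at most $J$ parts, so it avoids $Y$. It also avoids the new remote head, if there is one, since that head is far from the entry.

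Positions increase, so the path reaches a state without an exit. This state ends a chain, and hence the total cost of the path is negative.

It remains to account for the insertions other than entries and exits. For each of them, choose a chain through its state in which the corresponding link has no remote head in a chosen region. By $(*)$, at most $2J^2<D$ chains are excluded, so such a chain exists. Use its link.

Now perform all the removals and insert the chosen links themselves in place of their images. The weight decreases. No link is removed from a frozen part or from the part of a remote head, so these parts stay connected to $r$.

The regions are disjoint, so each segment connects its nodes to $r$ or to heads that were replaced by $r$ in its images. Such a head is in the ground, or is remote, or lies in the region of a neighboring segment. The last case occurs only for a bridge whose head is near one tail. It makes the segment of the other tail depend on the segment containing the head. Each bridge creates a dependence in at most one direction, and the segments form a path, so these dependences are acyclic. All nodes are therefore connected to the ground.

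Take the union of the chosen regions and of the parts of those remote heads that are unfrozen after Step 3. It has at most $2J^2$ parts and avoids $X$. All far pairs in the chosen links were entered in $\Sigma$. Hence, for the graph and ground obtained in Step 3, this union is connected and the non-ground nodes of each inserted link are pairwise near. We have found a move disjoint from all those recorded in Step 4, a contradiction. □

**Proof of Proposition 2.** Each move decreases the weight by at least 1 and removes at most $J^2$ links. The running time was bounded above. By Lemmas 6 and 7 we may take for $\delta$ the minimum, over the $27W$ phases, of $R\kappa/(2J^2(4R+8\Delta'))$. This number depends only on $W$ and $L$. □

An improvement may create large parts, and paying to cut them after every improvement could cost more than we gain. We therefore allow large components to remain detached from $r$ until the end, and control them with a potential.

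**Proof of Theorem 1.** Put
$$g=3W,\qquad\gamma=\frac1{2J^2\log_2g},\qquad\ell=2^{\lceil2W/\gamma\rceil},\qquad L=2g\ell .$$
Let $\phi(x)=\max\{0,\,2W-\gamma\log_2x\}$, so that $\phi(x)=0$ for $x\ge\ell$. For a family $A$ of links define
$$\Phi(A)=w(A)+\sum_{X}\phi(|X|),$$
where $X$ ranges over the *detached* components, those not containing $r$. Start with one root edge for each node, so that $\Phi\le WN$. An iteration has three steps.

*Normalization.* Prune $A$, and attach by a root edge every detached component with $\phi\ge W$. The potential does not increase. Every remaining detached component has more than $2^{W/\gamma}\ge g$ nodes.

*Contraction.* Root each component, using $r$ for the component that contains it. Working upwards, mark a node other than $r$ if at least $g\ell$ of its descendants, itself included, lie in no subtree of an already marked node.

For each marked node, take a connected subfamily of its subtree that contains it and has $\ell$ or $\ell+1$ nodes. In each detached component without a mark, of size $x$ say, take a connected subfamily with $\lceil x/g\rceil$ or $\lceil x/g\rceil+1$ nodes. Call these subfamilies *zones*, and let $Z$ be the union of their node sets. A component with $x$ non-root nodes contributes at most $3x/g$ nodes to $Z$. Hence $|Z|\le N/W$.

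Identify $Z$ with $r$ throughout the instance, discarding links that collapse to one node. The optimum does not increase, and $A$ becomes connected. Prune it to a hypertree $A^\circ$.

Each part of $A^\circ$ has at most $L$ nodes. To see this, delete $r$ and the marked nodes from the links of $A$. A remaining component has at most two topmost nodes, and each of them has fewer than $g\ell$ descendants in that component.

The sum of $|\lambda|-1$ is at most $N$ over the links of $A$, and equals $N-|Z|$ over those of $A^\circ$. So at most $|Z|$ links of $A$ have no counterpart in $A^\circ$, and
$$w(A^\circ)\ge w(A)-W|Z|\ge w(A)-N. \tag{4}$$

*Improvement.* Apply Proposition 2 to $A^\circ$. If $t<\delta N$, stop. Otherwise perform the same removals and insertions on $A$, using the links as they were before contraction and pruning.

We show that an improvement decreases $\Phi$ by at least $t/2$. The weight decreases by at least $t$. Links of zones have no counterpart in $A^\circ$, so they are not removed. Every node is now connected to $r$ or to $Z$, and therefore every detached component contains a whole zone.

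If this zone belongs to a marked node, the component contributes zero to $\Phi$. Otherwise it is the unique zone of an old detached component $X$, and different new components give different $X$. If no link of $X$ was removed, the new component contains $X$ and contributes at most $\phi(|X|)$. In the remaining cases, of which there are at most $J^2t$, it has at least $|X|/g$ nodes and contributes at most $\phi(|X|)+\gamma\log_2g$. The total increase is at most $J^2t\gamma\log_2g=t/2$, as required.

There are thus at most $2W/\delta+1$ iterations, each taking $O(m)$ time. When the algorithm stops, Proposition 2 and (4) give $w(A)<OPT+3N$. At most $N/g$ components are detached, and attaching them costs at most $N$. The resulting family is connected and weighs at most $OPT+4N$. □

## 6 Tightness of Analysis

`STARS` never uses an edge between two non-terminals. An example of Chen, Khanna and Tan shows that $5/3$ is the limit for all such strategies.

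**Proposition 3** *No strategy that avoids edges between two non-terminals achieves a constant ratio below $5/3$ on all metric graphs.*

**Proof.** For each integer $k\ge1$, Section 3 of [3] gives two metrics $w_Y,w_N$ on the same vertices and terminals. They agree on all edges incident to a terminal, and the optimum for $w_N$ is at least $\frac53\cdot\frac k{k+1}$ times the optimum for $w_Y$ (Claims 3.2 and 3.3 there). Run the strategy on $w_Y$ with all probabilities equal to 1. Its tree has the same weight in both metrics, so it weighs at least the optimum for $w_N$. Now let $k$ grow. □

The example in Section 7 of [13] shows that `DFS` can lose a factor of 2 on a particular anticipatory tree. A better choice of tree does not remove this loss.

**Proposition 4** *There are metric instances on which* `DFS` *has ratio at least $2-o(1)$ for every anticipatory tree.*

**Proof.** Take $k$ terminals and $k$ non-terminals, the latter present with probability $k^{-1/2}$. Edges between the two classes have weight 1 and all other edges have weight 2. One present non-terminal gives a tree of weight $k$, so $E^*(G)\le k(1+e^{-\sqrt k})$.

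Given an anticipatory tree $S$, `DFS` lists its vertices, with each $v$ appearing at most $\deg_S(v)$ times. It deletes the absent vertices from the list, keeps the surviving edges of $S$, and adds edges only between consecutive entries. A present non-terminal $v$ thus has degree at most $3\deg_S(v)$ in the output.

The degrees in $S$ sum to less than $4k$, so the expected number of output edges of weight 1 is at most $12\sqrt k$. The output has at least $k-1$ edges. Its expected weight is therefore at least $2(k-1)-12\sqrt k$. □

## 7 Conclusions

On metric graphs with independent vertex failures, and for every fixed $\varepsilon>0$, a polynomial-time first stage allows a Steiner tree of ratio $5/3+\varepsilon$ to be produced in time linear in the number of vertices. Either the ratio holds for every outcome and the time is an expectation, or the time is worst-case and the ratio concerns the expected weight. Independence is used only to bound the time spent finding nearby surviving vertices.

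Three questions remain open. The first is whether linear time permits a ratio below $5/3$. By Proposition 3, this would require finding useful edges between surviving non-terminals. The second is whether the dependence on $\varepsilon$ can be made moderate. The third concerns PROBABILISTIC STEINER FOREST, for which our results give no improvement: can a ratio below 2 be achieved there with a linear-time second stage?
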